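# The Sobol'–Kucherenko test characterizes variance based indices among concave importance measures continuous in $L_p$, $p<4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol' and Kucherenko proposed a test for importance measures: in a sum of $n$ equivalent non-interacting factors, a group of $s$ factors should receive the share $s/n$. The test is studied here for measures obtained by averaging a concave functional of the conditional output distribution. It is proved that if such a measure is continuous in $L_p$ for some $p<4$ and passes the test for $n=2$, then it is a multiple of the total partial variance. For vector outputs, the functional must be a concave homogeneous function of the covariance matrix. No invariance is assumed. The exponent 4 is sharp: a different measure, continuous in $L_4$, passes the test for all $n$. For every finite $p$, a functional that is continuous in $L_p$ and passes the test depends only on the moments of order at most $p$. For shift invariant measures the characterization holds for all finite $p$ and is stable: passing the test up to a constant factor for all $n$ forces the same conclusion up to a constant factor.

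**Keywords:** Global sensitivity analysis; Global sensitivity index; Value of information; Groups of variables; Derivative based importance criterion

## 1. Introduction

Global sensitivity analysis divides the uncertainty of a model output among the input variables. The global sensitivity indices of Sobol' use the variance to measure this uncertainty. Many alternatives are now available, based on quantiles, kernels, scoring rules or the losses of a decision problem. It is natural to ask which of them can also be read as shares of the total uncertainty.

In the appendix of their paper on derivative based criteria, Sobol' and Kucherenko [1] gave a minimal requirement. Consider

$$f(x)=u(x_1)+\cdots+u(x_n), \tag{1.1}$$

where $u$ is arbitrary. The factors are equivalent and do not interact, so the importance of a group should be proportional to its size. Three measures were examined in [1]. The global sensitivity indices and the derivative based criterion $\tau_y$ pass this test, and the Morris measure for groups [2] fails it.

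The present paper determines which measures pass, within the class of measures based on the expected reduction of uncertainty. For a scalar output and a measure continuous in $L_p$, $p<4$, the answer is that only the global sensitivity indices do. It is enough to require that each factor of $u(x_1)+u(x_2)$ receives one half. At $p=4$ the statement becomes false.

If the uncertainty functional is assumed to be shift invariant and to scale quadratically, the conclusion follows quickly from the central limit theorem. A general decision problem has neither property. Here both are derived from the test.

The paper is arranged as follows. Section 2 defines the measures and the test. Section 3 states the main theorems. Section 4 contains two comparison inequalities for sums of independent variables. The theorems are proved in Sections 5 and 6. Section 7 gives counterexamples. Section 8 treats the link with $\tau_y$ and models with several outputs. Conclusions are collected in the last two sections.

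For the global sensitivity indices see [3], and for their extension to vector outputs see [4]. Concave uncertainty functionals go back to DeGroot [5]; a recent account is [6]. They underlie the importance measures of [7–10]. Functionals that are additive for *all* sums of independent variables were characterized, under various continuity or monotonicity conditions, in [11–14]. The closest results are those of Pomatto, Strack and Tamuz [12] and Whitmeyer [14], where additivity and monotonicity with respect to risk lead to the mean and the variance. The test (1.1) involves only identically distributed summands and does not presuppose shift invariance. It has non-additive solutions, as Sections 7 and 8 show. Two ideas in the proofs are borrowed: smoothing by a wide independent noise, as in [12], and Lindeberg's replacement of summands one at a time [15].

## 2. Importance measures and the test

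The input $x=(x_1,\dots,x_n)$ is uniformly distributed in the unit hypercube. We write $x=(y,z)$, where $y$ is a group of variables and $z$ is its complement. The model $f(x)$ takes values in $\mathbb R^d$. Its law is $P_f$, and its law for fixed $z$ is $P_{f|z}$.

The unit mass at $v$ is $\delta_v$, the $n$-fold convolution of a law $P$ is $P^n$, and the covariance matrix of $P$ is $\Sigma_P$. The centered normal law with covariance $\Sigma$ is $\Gamma(\Sigma)$. Matrix inequalities are inequalities between quadratic forms. A law is called bounded if its support is bounded.

### 2.1. Uncertainty functionals

An *uncertainty functional* is a finite function $H(P)\ge0$ such that $H(\delta_v)=0$ and

$$H\big(tP+(1-t)Q\big)\ge tH(P)+(1-t)H(Q),\qquad 0\le t\le1 .$$

It defines the total uncertainty, the total importance of $y$, and the first order importance of $y$:

$$T=H(P_f),\qquad T_y=\int H(P_{f|z})\,dz,\qquad V_y=T-T_z . \tag{2.1}$$

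For $y=(x_i)$ we write $T_i$ and $V_i$. If $H$ is the variance, the three quantities are $D$, $D_y^{tot}$ and $D_y$, and $T_y/T$ is the total sensitivity index $S_y^{tot}$.

Concavity is necessary if a part is never to be more important than the whole. Indeed, if $x_1$ selects $P$ or $Q$ and $x_2$ samples from the selected law, then $T_2\le T$ is the concavity inequality.

### 2.2. Continuity

Two classes of uncertainty functionals are used.

- $H\in\mathcal C_p$, $1\le p<\infty$, means that $H$ is defined on the laws with finite $p$-th moment and that $H(P_f)$ depends continuously on $f\in L_p$. Equivalently, $H(P_k)\to H(P)$ whenever $P_k\to P$ weakly and $\int|v|^p\,dP_k\to\int|v|^p\,dP$.
- $H\in\mathcal C_{\exp}$ means that $H$ is defined on the laws with some finite exponential moment, and that $H(P_k)\to H(P)$ whenever $P_k\to P$ weakly and $\sup_k\int e^{\eta|v|}dP_k<\infty$ for some $\eta>0$.

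The restriction of any functional in $\mathcal C_p$ belongs to $\mathcal C_{\exp}$.

The class $\mathcal C_1$ contains the quantile contrasts, the mean difference $\iint|v-w|\,dP\,dP$, and the kernel functionals with bounded continuous kernels. It also contains the value of information for a choice among $d$ alternatives,

$$H(P)=\int\max_j v_j\,dP-\max_j\int v_j\,dP .$$

The variance and the expectile contrasts belong to $\mathcal C_2$.

### 2.3. The test

We say that $H$ *passes the test* if

$$T_y=\frac sn\,T \tag{2.2}$$

for every model (1.1) with $P_u$ in the domain of $H$, and every group $y$ of $s$ variables. The case $n=2$, $s=1$ is called the *two-factor test*.

Put $h_P(a)=H(P*\delta_a)$. The two-factor test is the identity

$$H(P*P)=2\int h_P(v)\,P(dv). \tag{2.3}$$

Apply it to $P*\delta_{a/2}$ and iterate. This gives

$$h_{P^n}(a)=n\int h_P(a+v)\,P^{n-1}(dv),\qquad n=2,4,8,\dots \tag{2.4}$$

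The functional is *shift invariant* if every $h_P$ is constant.

### 2.4. Elementary properties

Extend $H$ to finite positive measures by $H(cP)=cH(P)$, $c\ge0$.

1°. Concavity gives $H(\mu+\nu)\ge H(\mu)+H(\nu)$. Since $H\ge0$, the inequality $\mu\le c\nu$ between measures implies $H(\mu)\le cH(\nu)$.

2°. If $H\in\mathcal C_p$, then $H(\mu)\le B\int(1+|v|^p)\,d\mu$ for some constant $B$. Otherwise there would be measures $\mu_k$ with $\int(1+|v|^p)\,d\mu_k=2^{-k}$ and $H(\mu_k)\ge1$. By 1°, $H(\sum_k\mu_k)$ would be infinite.

3°. If $H\in\mathcal C_{\exp}$ is shift invariant, then $H(P*Q)\ge H(P)$ for all laws $P,Q$ in its domain. For finitely supported $Q$ this is concavity. The general case follows by truncating $Q$ and rounding its coordinates towards zero.

## 3. Measures that pass the test

Let $\mathcal F$ be the set of functions $F\ge0$ on positive semidefinite $d\times d$ matrices that are concave and satisfy $F(t\Sigma)=tF(\Sigma)$ for $t\ge0$. Such functions are superadditive and hence increasing. They are essentially the information functions of optimal design [16]. For $d=1$ they are the functions $F(\Sigma)=c\Sigma$, $c\ge0$.

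**Theorem 1.** *Let $H\in\mathcal C_p$ with $2\le p<4$. The following statements are equivalent:*

*(a) $H$ passes the two-factor test;*

*(b) $H$ passes the test for all $n$ and $s$;*

*(c) $H(P)=F(\Sigma_P)$ for a continuous $F\in\mathcal F$.*

*For a scalar output they mean that $T_y=cD_y^{tot}$ for all models and all groups, with one constant $c\ge0$. If $1\le p<2$, the only functional in $\mathcal C_p$ that passes the two-factor test is $H=0$.*

**Theorem 2.** *Let $H\in\mathcal C_{\exp}$ be shift invariant.*

*(a) If $H$ passes the two-factor test, then $H(P)=F(\Sigma_P)$ for a continuous $F\in\mathcal F$.*

*(b) Suppose that there are constants $0<k_1\le k_2$ such that, for all $n$ and all models (1.1) in the domain of $H$,*

$$k_1\,\frac Tn\le T_1\le k_2\,\frac Tn . \tag{3.1}$$

*Put $K=k_2/k_1$. Then there is $F\in\mathcal F$ with*

$$K^{-1}F(\Sigma_P)\le H(P)\le F(\Sigma_P). \tag{3.2}$$

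*In particular, if $d=1$ and $H\ne0$, then for every non-constant model in the domain of $H$ and every group $y$,*

$$K^{-1}S_y^{tot}\le T_y/T\le K\,S_y^{tot}. \tag{3.3}$$

**Theorem 3.** *Let $H\in\mathcal C_p$, where $1\le p<\infty$ is arbitrary. If $H$ passes the two-factor test, then $H(P)$ depends only on the moments of $P$ of order at most $p$.*

By Theorem 1, the behavior of a measure on the symmetric sums $u(x_1)+u(x_2)$ determines its form on all models, including those with strong interactions.

Theorem 2 shows that, for shift invariant measures, a bounded error in the test permits only a bounded departure from the global sensitivity indices. Conversely, (3.2) implies (3.1) with the constants $K^{-1}$ and $K$.

Theorem 3 concerns a property often required of moment independent measures: $V_y=0$ should imply that $f$ is independent of $y$ [8]. No functional in any class $\mathcal C_p$ has this property and passes the test. To see this, let $x_1$ select one of two different bounded laws with the same moments up to order $p$, and let $x_2$ sample from it. Then $V_1=0$.

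The proofs rest on two inequalities, which are derived first.

## 4. Comparison of smoothed sums

Property 1° allows values of $H$ to be compared when one measure is bounded by another *everywhere*. The central limit theorem gives no such bound in the tails. A suitable smoothing does.

### 4.1. The smoothing law

For $\ell\ge1$ let $\Lambda_\ell$ be the law with density $\rho_\ell(v)=\ell^{-d}\rho(v/\ell)$, where

$$\rho(v)=\prod_{j=1}^d\frac{e^{v_j}}{(1+e^{v_j})^2}.$$

Each derivative of a logistic density is that density multiplied by a polynomial in $e^t/(1+e^t)$. Also $|\nabla\log\rho|\le\sqrt d$. Hence, for every multi-index $\alpha$,

$$|\partial^\alpha\rho_\ell(v+w)|\le C_\alpha\,\ell^{-|\alpha|}\,e^{\sqrt d\,|w|}\rho_\ell(v),\qquad C_0=1. \tag{4.1}$$

The logistic law has characteristic function $\prod_{k\ge1}(1+t^2/k^2)^{-1}$, so it is infinitely divisible. Denote the $m$-th convolution root of $\Lambda_\ell$ by $\Lambda_\ell^{1/m}$. Its cumulants are those of $\Lambda_\ell$ divided by $m$. Therefore, for every even $q\ge2$,

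$$\int|v|^q\,d\Lambda_\ell^{1/m}\le C(q,d)\,\frac{\ell^q}{m}. \tag{4.2}$$

Its moment generating function is the $m$-th root of that of $\Lambda_\ell$. Thus, for fixed $\ell$, the roots tend to $\delta_0$ with a uniformly bounded exponential moment.

### 4.2. Two inequalities

**Assertion 1.** *Let $P$ and $Q$ be bounded laws with the same moments of order less than $N$. There is a constant $C$ such that, for all $\ell\ge1$ and $n\ge1$,*

$$P^n*\Lambda_\ell\le(1+C\ell^{-N})^n\,Q^n*\Lambda_\ell .$$

**Proof.** Expand $\rho_\ell(v-w)$ in powers of $w$ up to order $N-1$ and integrate against $(P-Q)(dw)$. The polynomial terms vanish. By (4.1) the remainder is at most $C'\ell^{-N}\rho_\ell(v)$. Again by (4.1), $\rho_\ell\le C''\,Q*\rho_\ell$. This proves the case $n=1$.

An inequality between measures is preserved by convolution with a positive measure. The factors $P$ can therefore be replaced by $Q$ one at a time. $\square$

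The second inequality involves only two moments. A small excess of covariance absorbs all the higher order terms.

**Assertion 2.** *Let $P$ and $Q$ be centered laws with $\Sigma_P=\Sigma_Q+\theta I$, $\theta>0$. Assume that $P$ is supported in the ball $|v|\le R$ and that all exponential moments of $Q$ are finite. Put $C_P=d\,e^{\sqrt dR}$. There is $\ell\ge1$ such that, for all $\varepsilon>0$ and $n\ge1$,*

$$Q^n*\Gamma(\varepsilon nI)*\Lambda_\ell\le e^{C_P\theta/\varepsilon}\,P^n*\Gamma(\varepsilon nI)*\Lambda_\ell .$$

**Proof.** Let $t=\varepsilon n$, let $\varphi$ be the density of $\Gamma(tI)$, and put $G=\varphi*\rho_\ell$. Direct differentiation gives

$$|\partial_i\partial_j\varphi(v)|\le\Big(\frac{|v|^2}{t^2}+\frac dt\Big)\varphi(v)=\Delta\varphi(v)+\frac{2d}t\varphi(v).$$

In a third derivative of $G$, put two derivatives on $\varphi$ and one on $\rho_\ell$. By (4.1),

$$|\partial_i\partial_j\partial_kG(v+w)|\le\frac C\ell\,e^{\sqrt d\,|w|}\,W(v),\qquad W=\Delta G+\frac{2d}tG\ge0 .$$

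Taylor's formula now yields

$$(P-Q)*G\ge\frac\theta2\,\Delta G-\frac M\ell\,W,$$

where $M$ depends only on $d$ and on $\int|w|^3e^{\sqrt d|w|}\,d(P+Q)$. Choose $\ell\ge\max(1,2M/\theta)$. This choice does not depend on $t$, and

$$(P-Q)*G\ge\frac\theta2(\Delta G-W)=-\frac{\theta d}t\,G .$$

By (4.1), $G\le e^{\sqrt dR}\,P*G$. Hence $Q*G\le(1+C_P\theta/t)\,P*G$. Replace the $n$ factors one at a time and use $(1+C_P\theta/t)^n\le e^{C_P\theta/\varepsilon}$. $\square$

## 5. Shift invariant measures

**Proof of Theorem 2.** We begin with (b). By shift invariance, condition (3.1) reads

$$k_1H(P^m)\le mH(P)\le k_2H(P^m),\qquad m\ge1. \tag{5.1}$$

We shall prove that, for $t>0$,

$$\Sigma_Q\le t\Sigma_P\quad\Longrightarrow\quad H(Q)\le Kt\,H(P). \tag{5.2}$$

First let $P$ and $Q$ be bounded and centered. Let $a,b$ be positive integers such that $b\Sigma_P-a\Sigma_Q$ is positive definite. For small $\theta>0$, Assertion 2 applies to the laws

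$$P^b\qquad\text{and}\qquad Q'=Q^a*\Gamma(b\Sigma_P-a\Sigma_Q-\theta I).$$

Put $C=C_{P^b}$, which does not depend on $\theta$, and

$$\mu_n=P*\Gamma(\varepsilon I/b)*\Lambda_\ell^{1/(bn)} .$$

Then $\mu_n^{bn}=P^{bn}*\Gamma(\varepsilon nI)*\Lambda_\ell$. Properties 3° and 1° give

$$H(Q^{an})\le H\big((Q')^n*\Gamma(\varepsilon nI)*\Lambda_\ell\big)\le e^{C\theta/\varepsilon}H(\mu_n^{bn}).$$

Applying (5.1) at both ends, we obtain

$$aH(Q)\le Kb\,e^{C\theta/\varepsilon}H(\mu_n).$$

Let $n\to\infty$ with $\theta$, $\ell$ and $\varepsilon$ fixed. Since $H\in\mathcal C_{\exp}$, the value $H(\mu_n)$ tends to $H(P*\Gamma(\varepsilon I/b))$, which does not involve $\theta$ or $\ell$. Next let $\theta\to0$, and then $\varepsilon\to0$. The result is $aH(Q)\le KbH(P)$.

Now let $P,Q$ be arbitrary laws in the domain with $\Sigma_Q\le t\Sigma_P$. Choose $b/a\ge t$ and replace $P$ by $P*\Gamma(\eta I)$, $\eta>0$. The matrix inequality becomes strict. It remains strict after both laws are truncated at a sufficiently high level and centered. Apply the bounded case, remove the truncation, and let $\eta\to0$ and $b/a\to t$. This proves (5.2).

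Define

$$F(\Sigma)=\sup\Big\{H(\nu):\ \int vv^{\mathsf T}d\nu\le\Sigma\Big\},$$

where $\nu$ ranges over the finite positive measures in the domain of $H$. Taking for $\nu$ the centered version of $P$ shows that $H(P)\le F(\Sigma_P)$.

If $\nu=Q/t$ is admissible for $\Sigma_P$, where $Q$ is a law, then $\Sigma_Q\le t\Sigma_P$. By (5.2), $H(\nu)\le KH(P)$. This proves (3.2) and shows that $F$ is finite. The function $F$ is homogeneous by construction and superadditive by 1°, so $F\in\mathcal F$. Formula (3.3) follows from (3.2) and (2.1).

For (a), the two-factor test gives (5.1) with $k_1=k_2=1$ whenever $m$ is a power of two. Repeat the argument with $a=b=1$ and with $n$ running through the powers of two. It shows that $\Sigma_Q\le\Sigma_P$ implies $H(Q)\le H(P)$.

Thus $H(P)=F(\Sigma_P)$, where $F(\Sigma)=H(\Gamma(\Sigma))$ is continuous. Mixtures of centered laws show that $F$ is concave. Since $F(0)=0$, the ratio $F(t\Sigma)/t$ is non-increasing in $t$. By the test it is unchanged when $t$ is doubled, so it is constant. $\square$

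## 6. Measures without an invariance assumption

In this section $H\in\mathcal C_p$, $1\le p<\infty$, and $H$ passes the two-factor test. Fix an even integer $q\ge p$ and an integer

$$N>d+(q+1)(d+p). \tag{6.1}$$

### 6.1. Laws with equal moments

**Assertion 3.** *If the bounded laws $P_0$ and $P_1$ have the same moments of order less than $N$, then $H$ is affine on the segment between them.*

**Proof.** Put $P_2=(P_0+P_1)/2$ and

$$g=2h_{P_2}-h_{P_0}-h_{P_1}.$$

This function is continuous and non-negative. Since $H$ is concave, it is enough to show that $g(0)=0$.

Let $n\to\infty$ through the powers of two, and set

$$\ell=n^{1/(q+1)},\qquad \mu_j=P_j*\Lambda_\ell^{1/(n-1)},\qquad g_n=2h_{\mu_2}-h_{\mu_0}-h_{\mu_1}\ge0 .$$

By (4.2), the added noise tends to zero in $L_q$. Hence $g_n\to g$ pointwise.

The law $P_2^{n-1}$ is supported in a cube of side $O(n)$. Some unit cube, with center $a_n=O(n)$, therefore has $P_2^{n-1}$-measure at least $cn^{-d}$. Put

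$$\nu_j=\mu_j^{n-1}*\delta_{-a_n}=P_j^{n-1}*\Lambda_\ell*\delta_{-a_n}.$$

On the unit ball the density of $\nu_2$ is at least $c'n^{-d}\ell^{-d}$. Formula (2.4) gives

$$H(\nu_j*\mu_j)=n\int h_{\mu_j}\,d\nu_j,\qquad j=0,1,2. \tag{6.2}$$

Let $\varepsilon_n=n\ell^{-N}$, which tends to zero. By Assertion 1, each of the three measures $\nu_j$ is bounded by $1+O(\varepsilon_n)$ times any other. The same holds for the three measures $\nu_j*\mu_j$. Using $h_{\mu_j}\ge0$, formula (6.2) and property 1°, we find

$$n\int h_{\mu_j}\,d\nu_2=\big(1+O(\varepsilon_n)\big)H(\nu_2*\mu_2),\qquad j=0,1,2 .$$

By 2°, $H(\nu_2*\mu_2)=O(n^p)$. The main terms cancel in $g_n$, and so

$$\int g_n\,d\nu_2=O(n^p\ell^{-N}).$$

The lower bound for the density of $\nu_2$ and condition (6.1) now give

$$\int_{|v|\le1}g_n(v)\,dv=O\big(n^{d+p}\ell^{\,d-N}\big)\to0 .$$

By Fatou's lemma and continuity, $g$ vanishes on the unit ball. $\square$

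### 6.2. Dependence on the shift

Let $\mathcal N$ be the space of finitely supported signed measures that annihilate all polynomials of degree less than $N$. It is closed under convolution with any finitely supported measure.

**Assertion 4.** *There is a linear functional $J$ on $\mathcal N$ such that*

$$H(\nu+\sigma)=H(\nu)+J(\sigma) \tag{6.3}$$

*whenever $\sigma\in\mathcal N$ and $\nu$, $\nu+\sigma$ are finitely supported positive measures. It satisfies $J(\sigma*\sigma')=0$ for all $\sigma,\sigma'\in\mathcal N$. For every finitely supported law $P$, the function $h_P$ is a polynomial.*

**Proof.** Fix a finite set $S\subset\mathbb R^d$ and regard $H$ as a function of the weights placed on $S$. This function is continuous and concave on the positive orthant. By Assertion 3 it is affine along every direction $\sigma\in\mathcal N$ supported in $S$.

Mollify it in the interior of the orthant. The Hessian of the mollified function is negative semidefinite, and its quadratic form vanishes at $\sigma$. Hence the Hessian annihilates $\sigma$, and the derivative along $\sigma$ is constant.

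Removing the mollification, we see that $H(\nu+\sigma)-H(\nu)$ does not depend on $\nu$ and is linear in $\sigma$. By continuity this holds up to the boundary. The functionals obtained for different sets $S$ agree, as one sees by passing to their union. This proves (6.3).

Let $\sigma\in\mathcal N$, and let $P$ be a finitely supported law whose support contains that of $\sigma$. Apply (2.3) to $P+t\sigma$, with $|t|$ small. By (6.3), the left-hand side equals

$$H(P*P)+2tJ(P*\sigma)+t^2J(\sigma*\sigma),$$

and the right-hand side equals

$$2\int h_P\,dP+2t\int h_P\,d\sigma+2tJ(P*\sigma)+2t^2J(\sigma*\sigma).$$

Comparison of the coefficients gives

$$J(\sigma*\sigma)=0,\qquad \int h_P\,d\sigma=0 .$$

Polarization of the first identity gives $J(\sigma*\sigma')=0$. By continuity, the second identity holds for every finitely supported $P$. A function annihilated by all of $\mathcal N$ is a polynomial of degree less than $N$. $\square$

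### 6.3. Proofs of the remaining theorems

**Proof of Theorem 1.** If (c) holds, then $T_y=F(s\Sigma_{P_u})=sF(\Sigma_{P_u})$ for the model (1.1). So (c) implies (b), and (b) implies (a).

Assume (a), with $1\le p<4$. Let $P$ be finitely supported and centered, with non-singular covariance. By Assertion 4 and property 2°, $h_P$ is a non-negative polynomial of growth $O(|a|^p)$. Its degree is therefore at most two:

$$h_P(a)=a^{\mathsf T}Aa+b^{\mathsf T}a+H(P),\qquad A\ge0 .$$

Substituting this into (2.4), we obtain

$$H(P^n)=n(n-1)\operatorname{tr}(A\Sigma_P)+nH(P). \tag{6.4}$$

The fourth moment of $P^n$ is $O(n^2)$, so 2° gives $H(P^n)=O(n^{p/2})=o(n^2)$. Hence $\operatorname{tr}(A\Sigma_P)=0$ and $A=0$. Since $h_P\ge0$, also $b=0$.

Thus $h_P$ is constant. Translates of such laws are dense, so $H$ is shift invariant. By Theorem 2(a), $H(P)=F(\Sigma_P)$ for all bounded laws, with $F\in\mathcal F$ continuous. For $p\ge2$ this extends to the whole domain by continuity.

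If $p<2$, take a bounded centered random vector with covariance $\Sigma$. Multiply it by an independent variable that equals $R$ with probability $R^{-2}$ and is zero otherwise. The covariance remains $\Sigma$, while the product tends to zero in $L_p$ as $R\to\infty$. Hence $F(\Sigma)=0$, and $H=0$ by continuity. $\square$

Every continuous $F\in\mathcal F$ does define a functional in $\mathcal C_2$. Concavity in $P$ holds because the covariance of a mixture dominates the mixture of the covariances.

**Proof of Theorem 3.** A finitely supported signed measure on the lattice $k^{-1}\mathbb Z^d$ can be identified with a Laurent polynomial in variables $\zeta_1,\dots,\zeta_d$, convolution becoming multiplication. If its moments of order less than $2N$ vanish, this polynomial vanishes to order $2N$ at $(1,\dots,1)$. It is then a sum of multiples of the monomials $(\zeta-1)^\alpha$, $|\alpha|=2N$.

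Each such multiple is a convolution of two elements of $\mathcal N$. By Assertion 4, two finitely supported positive measures on this lattice with equal moments of order less than $2N$ have the same value of $H$.

Now let $P$ and $Q$ have the same moments of order at most $p$. Approximate them in $L_p$ by finitely supported laws $P_k,Q_k$ on $k^{-1}\mathbb Z^d$. Put $m_{\alpha,k}=\int v^\alpha\,d(P_k-Q_k)$. Then $m_{\alpha,k}\to0$ for $|\alpha|\le p$.

Fix finitely supported signed measures $e_\alpha$ on $\mathbb Z^d$ such that $\int v^\beta de_\alpha$ equals 1 for $\beta=\alpha$ and 0 otherwise, where $|\alpha|,|\beta|<2N$. For a positive integer $R$, let $e_{\alpha,R}$ be $R^{-|\alpha|}$ times the image of $e_\alpha$ under $v\mapsto Rv$. It has the same moments of order less than $2N$ as $e_\alpha$. Set

$$\sigma_k=\sum_{|\alpha|\le p}m_{\alpha,k}\,e_\alpha+\sum_{p<|\alpha|<2N}m_{\alpha,k}\,e_{\alpha,R_k}.$$

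If $R_k$ grows fast enough, then $\int(1+|v|^p)\,d|\sigma_k|\to0$.

The positive measures $P_k+\sigma_k^-$ and $Q_k+\sigma_k^+$ have equal moments of order less than $2N$, so $H$ takes the same value on them. Letting $k\to\infty$ gives $H(P)=H(Q)$. $\square$

## 7. Counterexamples

In this section $d=1$. For larger $d$ the same functionals can be applied to the first output.

### 7.1. The exponent 4 is sharp

Formula (6.4) leaves room for a quadratic dependence on the shift when $p=4$. This case does occur. Let $m$ be the mean of $P$, and let $c_2,c_3,c_4$ be its central moments. Define

$$H_4(P)=m^2c_2+\frac23\,mc_3+\frac13\,c_4-\frac{c_3^2}{9c_2}, \tag{7.1}$$

with $H_4(P)=0$ if $c_2=0$.

**Theorem 4.** *The functional $H_4$ belongs to $\mathcal C_4$ and passes the test for all $n$ and $s$. It is not a multiple of the variance.*

**Proof.** By the Cauchy–Schwarz inequality, $c_3^2\le c_2c_4$. This gives continuity at the unit masses, and continuity elsewhere is clear. With $r=c_3/c_2$ it also gives

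$$H_4=c_2\Big(m+\frac r3\Big)^2+\frac{c_4}3-\frac{2c_3^2}{9c_2}\ge\frac{c_4}9\ge0 .$$

To prove concavity, consider $P+t\sigma$, where $c_2>0$ and $\sigma$ has total mass zero. Let $\alpha,\beta,\gamma,\zeta$ be the integrals of $(v-m)^j$ against $\sigma$ for $j=1,2,3,4$. Put $\gamma'=\gamma-3\alpha c_2$. The mean becomes $m+t\alpha$ and, up to $O(t^3)$,

$$\begin{aligned}
c_2(t)&=c_2+t\beta-t^2\alpha^2,\\
c_3(t)&=c_3+t\gamma'-3t^2\alpha\beta,\\
c_4(t)&=c_4+t(\zeta-4\alpha c_3)-t^2(4\alpha\gamma'+6\alpha^2c_2).
\end{aligned}$$

The coefficient of $t^2$ in the sum of the first three terms of (7.1) is

$$-\alpha^2(m^2+c_2)-\frac23\,\alpha\gamma' .$$

In the last term it is

$$-\frac{(\gamma'-r\beta)^2}{9c_2}+\frac23\,r\alpha\beta-\frac{r^2\alpha^2}9 .$$

Their sum equals

$$-\alpha^2\Big(m^2+\frac{r^2}9\Big)-\frac{(\gamma-r\beta)^2}{9c_2}\le0 .$$

Every interior point of a segment between two different laws has $c_2>0$. So $H_4$ is concave.

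In terms of the cumulants $\kappa_j$,

$$H_4=\kappa_2\int v^2dP+\frac23\,\kappa_3\int v\,dP+\frac{\kappa_4}3-\frac{\kappa_3^2}{9\kappa_2}.$$

Consider (1.1) with $u$ non-constant, and let $\kappa_j$ now be the cumulants of $P_u$. For $j\ge2$ the conditional law $P_{f|z}$ has cumulants $s\kappa_j$. Hence

$$T_y=s\left[\kappa_2\int f^2dx+\frac23\,\kappa_3\int f\,dx+\frac{\kappa_4}3-\frac{\kappa_3^2}{9\kappa_2}\right].$$

The bracket does not depend on $s$, which proves (2.2). Finally, $H_4$ is not shift invariant, so it is not a multiple of the variance. $\square$

This measure also ranks factors differently from the global sensitivity indices. Take $f=u_1(x_1)+u_2(x_2)$, where both summands are symmetrically distributed about zero with unit variance. Then $S_1^{tot}=S_2^{tot}$, while $T_i=1+\frac13\int u_i^4\,dx_i$.

### 7.2. The other assumptions

*Continuity.* For $\lambda>0$ consider

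$$H(P)=\min\Big\{c_2,\ \frac2{\lambda^2}\log\int e^{\lambda(v-m)}dP\Big\}.$$

This functional is concave, shift invariant and finite for all square integrable models. It passes the test because both entries of the minimum are additive under convolution. It is smaller than the variance for symmetric two-point laws, and equal to it when the integral diverges.

It is continuous along weakly convergent sequences with bounded $\int e^{\eta|v|}dP_k$, provided that $\eta>\lambda$. So Theorem 2 needs continuity for arbitrarily small $\eta$, and continuity in Theorem 1 cannot be replaced by finiteness.

*Concavity.* The functional $c_2\int(2+\cos v)\,dP$ is non-negative, is continuous in $L_2$ and passes the test. By Theorem 1 it is not concave.

*The form (2.1).* The theorems do not cover every measure of dependence. For a non-constant square integrable model (1.1), the squared maximal correlation between $f$ and $y$ equals $s/n$ [17].

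## 8. The criterion $\tau_y$ and models with several outputs

### 8.1. A derivative based bound

For $f$ continuously differentiable on the closed hypercube, define the matrix

$$\tau_y=\sum_{x_i\in y}\int\frac{\partial f}{\partial x_i}\Big(\frac{\partial f}{\partial x_i}\Big)^{\mathsf T}\,\frac{1-3x_i+3x_i^2}6\,dx .$$

For $d=1$ this is the criterion of [1], and Theorem 2 of that paper states that $D_y^{tot}\le(24/\pi^2)\tau_y$. The bound carries over to all the measures described by Theorems 1 and 2 above.

**Corollary 1.** *Let $H$ and $F$ be as in Theorem 1(c) or Theorem 2. Then, for every such $f$ and every group $y$,*

$$T_y\le\frac{24}{\pi^2}\,F(\tau_y).$$

**Proof.** Put $g=f-\int f\,dy$. The scalar bound, applied to $\xi^{\mathsf T}f$ for every $\xi\in\mathbb R^d$, gives $\Sigma_{P_g}\le(24/\pi^2)\tau_y$. By shift invariance and Jensen's inequality for the continuous concave functional $H$,

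$$T_y=\int H(P_{g|z})\,dz\le H(P_g)\le F(\Sigma_{P_g}).$$

It remains to use that $F$ is increasing and homogeneous. $\square$

### 8.2. The choice of $F$

The trace $F(\Sigma)=\operatorname{tr}\Sigma$ gives the indices of [4]. For $d\ge2$ there are also nonlinear solutions. One is the geometric mean $(\Sigma_{11}\cdots\Sigma_{dd})^{1/d}$, whose normalized indices do not depend on the units of the separate outputs. A stronger invariance leaves only one choice.

**Corollary 2.** *Let $H\ne0$ be as in Theorem 1(c). The ratios $T_y/T$ are invariant under all invertible linear transformations of the output if and only if $F(\Sigma)=c(\det\Sigma)^{1/d}$ with $c>0$.*

**Proof.** The function $(\det\Sigma)^{1/d}$ is concave by Minkowski's inequality, and it clearly has the required invariance.

Conversely, $F$ is positive on positive definite matrices, because it is non-zero, increasing and homogeneous. Let $0<\Sigma\le\Sigma'$. An additive model whose two summands have covariances $\Sigma$ and $\Sigma'-\Sigma$ has $T_1/T=F(\Sigma)/F(\Sigma')$.

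Any two positive definite matrices have a common upper bound. Invariance therefore shows that $\chi(B)=F(B\Sigma B^{\mathsf T})/F(\Sigma)$ does not depend on $\Sigma>0$. The positive function $\chi$ is multiplicative, so it equals 1 on products of commutators, that is, whenever $\det B=1$.

Write $\Sigma=(\det\Sigma)^{1/d}BB^{\mathsf T}$ with $\det B=1$. Then $F(\Sigma)=F(I)(\det\Sigma)^{1/d}$. Singular matrices are covered by continuity. $\square$

For $d\ge2$ this measure gives $T_i=0$ for every single factor of a linear model, because the conditional covariance is singular. Within the class of Theorem 1, full linear invariance is therefore incompatible with screening individual factors by their total importance.

## 9. Conclusions

The test of Sobol' and Kucherenko was proposed as a necessary condition for a reasonable importance measure. For concave uncertainty functionals that are continuous in $L_p$, $p<4$, it characterizes the variance when the output is scalar, and the concave homogeneous functions of the covariance matrix in general. Two factors are sufficient, and the exponent 4 cannot be reached.

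Under shift invariance the characterization holds in the much wider class $\mathcal C_{\exp}$. It then persists up to a constant factor when the test is passed up to a constant factor for all $n$.

For $p\ge4$ without shift invariance, the solutions in $\mathcal C_p$ depend only on the moments of order at most $p$. A complete list of them is not obtained here.

## 10. Practical conclusions

The following points apply to measures of the form (2.1) with a concave functional $H\ne0$.

1) For a scalar output, the global sensitivity indices are the only normalized measures continuous in $L_2$ that always divide the uncertainty of $u(x_1)+u(x_2)$ into two halves.

2) Every measure continuous in $L_p$ with $p<2$ fails the two-factor test for some $u$. This includes quantile contrasts, the mean difference, bounded continuous kernels, and the value of information for finitely many alternatives. Such measures remain meaningful as reductions of uncertainty, but their values should not be added as shares.

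3) If a shift invariant measure in $\mathcal C_{\exp}$ passes the test in the approximate sense (3.1), the criterion $\tau_y$ can be used to identify its unessential groups. For a smooth non-constant scalar model, $T_y/T\le(24K/\pi^2)\,\tau_y/D$.
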